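# Certifying Coreset Updates under Spectral Optimizers: The Size of a Linear Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

A small sealed sketch can certify that a coreset reproduces the full-data gradient. Optimizers such as Muon deploy a nonlinear function of that gradient. We determine how many nonadaptive linear measurements of $d\times d$ gradients are needed, in the worst case, to certify the deployed update.

Consider any continuous singular-value filter on matrices of operator norm at most one. At every nontrivial fixed additive accuracy outside a countable set, the answer is $\Theta(d^{2-2/q})$, where the integer $q$ is an approximate degree. Only linear filters admit dimension-free audits at all accuracies. The same law holds for continuous, additive, orthogonally invariant statistics of several matrices, whenever their approximate degree is finite.

We then study Frobenius-normalized polar filters with gain $L$, a class that contains the classical Newton–Schulz iteration. At fixed accuracy, the audit size is $\min\{d^2,L^4\}$ up to logarithmic factors. The upper bound comes from running the optimizer on a two-sided sketch. Below the lower bound, no linear audit can tell a nearly identical update from a nearly reversed one, even when the gradient residual is small and known exactly.

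## 1 Introduction

Gradient matching chooses a weighted subset whose gradient approximates that of a training pool (Killamsetty et al., 2021). Anonymous (2027) shows how to certify the outcome after arbitrary selection: commit the coreset, then open a sealed Gaussian sketch. The number of audit rows does not depend on the dimension or on the selector. That guarantee concerns additive updates, and the paper notes that the optimizer in its own experiments is not additive.

This raises the question of which deployed updates can be audited at all. Bounded entrywise rules are easy, because a few coordinates can be sampled. Spectral rules are different. Muon (Jordan et al., 2024) replaces a gradient matrix by an approximation to its polar factor, which amplifies weak singular directions. A small gradient residual can then change most of the update. One might hope that a better-designed sketch would detect when this happens.

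We determine the price of detecting it. Our first result gives matching upper and lower bounds for every continuous spectral rule on operator-norm-bounded inputs. At fixed noncritical accuracy, the audit size has one of the orders
$$1,\quad d,\quad d^{4/3},\quad d^{3/2},\quad d^{8/5},\quad\ldots,$$
and a polynomial approximation problem decides which. The lower bound covers all nonadaptive linear sketches and all decoders.

Our second result treats Frobenius normalization, as used by Muon, for filters that converge to the polar factor. The cost is then governed by the fourth power of the filter's gain. Up to logarithmic factors, each classical Newton–Schulz step multiplies the audit size by $(3/2)^4$, until the audit is as large as the gradient.

The tools are moment matching, a Gaussian second-moment calculation, and classical invariant theory. The step that produces sharp exponents replaces one small block of singular directions at a time, with a truncation that preserves all matched moments exactly.

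## 2 The deployed update and the sealed table

Let $g_1,\dots,g_n\in\mathbb R^{d\times d}$ be per-example gradients of one layer at a frozen anchor. The layer thus has $d^2$ parameters. Write
$$X=\sum_i a_ig_i,\qquad Y=\sum_i\widehat w_ig_i$$
for the target and the committed coreset gradient. A known momentum term can be added to both. The optimizer deploys $\Phi(Y)$ in place of $\Phi(X)$.

For a function $f$ with $f(0)=0$ and a singular value decomposition $X=U\Sigma V^\top$, put $f(X)=Uf(\Sigma)V^\top$. We extend $f$ oddly to negative arguments. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. A *contraction* has operator norm at most one.

**Linear audits.** An audit with $m$ rows draws a linear map $Q:\mathbb R^{d\times d}\to\mathbb R^m$ independently of the pre-audit state and seals the table $(Qg_i)_i$. After commitment, an arbitrary decoder receives $Q$, $QX$ and $QY$. It must succeed with probability at least $2/3$ on every admissible pair.

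Conditioning on the pre-audit state makes our upper bounds valid after any selector. The median of $O(\log(1/\delta))$ independent estimates has failure probability at most $\delta$. Adding $\varepsilon$ to an estimate with error $\varepsilon$ gives an upper certificate with slack $2\varepsilon$.

Every pair $(X,Y)$ arises from the uniformly weighted pool $\{Y,\,2X-Y\}$ with its first item as the coreset. For this pool the whole table is equivalent to $(QX,QY)$. Our lower bounds therefore apply even to decoders that read the whole table.

**Entrywise rules.** Suppose that $\Phi$ acts entrywise with values in $[-1,1]$ and that its state is known. Examples are sign descent and suitably scaled bounded Adam steps. By Hoeffding's inequality, $\lceil8\varepsilon^{-2}\log(2/\delta)\rceil$ sampled entries estimate $d^{-2}\|\Phi(X)-\Phi(Y)\|_F^2$ within $\varepsilon$ with probability $1-\delta$. This is the benchmark for the spectral case.

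## 3 An exact exponent for spectral audits

### 3.1 Statistics and approximate degree

Fix $s\ge1$. A *spectral statistic* assigns a real number $F(\mathbf X)$ to each $s$-tuple $\mathbf X=(X_1,\dots,X_s)$ of $r\times r$ contractions, for every $r$, and has three properties.

1. **Invariance.** $F(U\mathbf XV^\top)=F(\mathbf X)$ for orthogonal $U,V$, acting on every component.
2. **Additivity.** $F(\mathbf X\oplus\mathbf X')=F(\mathbf X)+F(\mathbf X')$.
3. **Continuity.** $|F(\mathbf X)-F(\mathbf X')|\le r\,\omega(\max_l\|X_l-X_l'\|_{\rm op})$, for a bounded nondecreasing $\omega$ with $\omega(0+)=0$.

For continuous $f$ on $[0,1]$ with $f(0)=0$, our main example is the update discrepancy
$$D_f(X,Y)=\|f(X)-f(Y)\|_F^2 .$$
The first-order descent $\langle X,f(Y)\rangle$ is another example.

Let $\mathcal P_q$ be the linear span of the size $r$ and the *word traces*
$$\operatorname{tr}\big(X_{i_1}X_{i_2}^\top\cdots X_{i_{2l-1}}X_{i_{2l}}^\top\big),\qquad 1\le l\le q.$$
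Define
$$e_q(F)=\inf_{p\in\mathcal P_q}\ \sup_{r,\mathbf X}\ \frac{|F(\mathbf X)-p(\mathbf X)|}{r}.$$
This sequence is nonincreasing. Accuracies above $e_0(F)$ are trivial, since a constant estimate attains them. Let $m_F(d,\varepsilon)$ be the least number of rows with which $(Q,QX_1,\dots,QX_s)$ estimates $F(\mathbf X)/d$ within $\varepsilon$, for all tuples of $d\times d$ contractions.

**Theorem 3.1 (Exact audit exponent).** *Let $F$ be a spectral statistic, $q\ge1$ and $\varepsilon>0$. There are positive constants $c,C$, depending on $F,q,\varepsilon$, with the following properties.*

*(a) If $\varepsilon>e_q(F)$, then $m_F(d,\varepsilon)\le Cd^{2-2/q}$.*

*(b) If $\varepsilon<e_{q-1}(F)$, then $m_F(d,\varepsilon)\ge cd^{2-2/q}$ for all large $d$.*

*In particular, $m_F(d,\varepsilon)=\Theta(d^{2-2/q})$ whenever $e_q(F)<\varepsilon<e_{q-1}(F)$.*

**Where the exponent comes from.** Two-sided sketches of side about $d^{1-1/q}$ estimate word traces of length $2q$, which gives (a). For (b), duality supplies two blocks of fixed size whose shorter word traces agree but whose values of $F$ differ. We place order $d$ copies in random orthogonal directions and add weak Gaussian noise. Exchanging one block moves the law of any $m$-row sketch by $O((\sqrt m/d)^q)$ in total variation. Exchanging all of them is undetectable unless $d(\sqrt m/d)^q$ is at least a constant. Proofs are in Sections A.1–A.3.

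### 3.2 Which update rules can be audited

**Corollary 3.2 (Classification of filters).** *Let $f$ be continuous on $[0,1]$ with $f(0)=0$. Then $D_f$ is a spectral statistic and $e_q(D_f)\to0$. Moreover:*

*(a) $m_{D_f}(d,\varepsilon)$ is bounded in $d$ for every $\varepsilon>0$ if and only if $f$ is linear.*

*(b) If $f$ is an odd polynomial of degree $q$, then $m_{D_f}(d,\varepsilon)=\Theta(d^{2-2/q})$ for every sufficiently small fixed $\varepsilon$.*

*(c) If $f$ is not an odd polynomial, then for every $\gamma>0$ some fixed accuracy requires $\Omega(d^{2-\gamma})$ rows.*

So the dimension-free audit of additive updates extends to no other continuous spectral filter. For a single matrix, $e_q$ is a classical approximation error. Consider $\|X\|_*$, the descent achieved by the exact polar step.

**Corollary 3.3 (Nuclear norm of a contraction).** *For each fixed $\varepsilon\in(0,1/2)$ outside a countable set, estimating $\|X\|_*/d$ within $\varepsilon$ takes $\Theta(d^{\rho(\varepsilon)})$ rows, where*
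$$\rho(\varepsilon)=2-\big(4/b_*+o(1)\big)\varepsilon\quad\text{as }\varepsilon\to0 .$$
*Here $b_*=0.2801\ldots$ is Bernstein's constant.*

## 4 Auditing polar iterations

### 4.1 Filters with a given gain

For $1\le L<\infty$, let $\mathcal F_L$ consist of the $L$-Lipschitz functions $f:[0,1]\to[0,1]$ with
$$f(0)=0,\qquad f(x)\ge\frac{Lx}{1+Lx}. \tag{1}$$
Let $\mathcal F_\infty$ contain only the exact polar filter, equal to $1$ on $(0,1]$.

The class $\mathcal F_L$ contains spectral clipping $\min\{Lx,1\}$ and the damped polar filter $Lx/\sqrt{1+L^2x^2}$. It also contains $t$ classical Newton–Schulz steps $x\mapsto(3x-x^3)/2$, with $L=(3/2)^t$. Indeed, one step is increasing and $3/2$-Lipschitz on $[0,1]$. It dominates $3x/(2+x)$, whose $t$-th iterate is $Lx/(1+(L-1)x)$.

For nonzero $X,Y$, define the normalized update and its relative discrepancy by
$$\Phi(X)=f\!\left(\frac X{\|X\|_F}\right),\qquad \Delta(X,Y)=\frac{\|\Phi(X)-\Phi(Y)\|_F}{\|\Phi(X)\|_F+\|\Phi(Y)\|_F}\in[0,1].$$
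Identical updates have $\Delta=0$ and opposite updates have $\Delta=1$.

### 4.2 Bounds that match up to logarithms

**Theorem 4.1 (Faithful and reversed updates are hard to separate).** *Fix $0<\varepsilon<1/2$. Let $f\in\mathcal F_L$ with $L\in[1,\infty]$, and suppose that $R=\min\{d,L^2\}$ exceeds a constant depending on $\varepsilon$. Every linear audit that distinguishes $\Delta\le\varepsilon$ from $\Delta\ge1-\varepsilon$ has*
$$m\ge c_\varepsilon\,\frac{R^2}{\log^{10}R}.$$
*This remains true under all of the following promises:*

- *$X-Y$ is a fixed matrix known to the auditor;*
- *$\|X-Y\|_F\le\varepsilon\|X\|_F$;*
- *in the second case, $\langle X,\Phi(Y)\rangle\le-(1-\varepsilon)\|X\|_*$.*

The last promise says that the coreset step is nearly a steepest *ascent* direction in the operator norm. An exact gradient-residual check at tolerance $\varepsilon\|X\|_F$ passes in both cases.

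**Theorem 4.2 (Run the optimizer on the sketch).** *Let $f\in\mathcal F_L$ with $L<\infty$, and let $0<\varepsilon<1$. Draw independent $k\times d$ matrices $S,T$ with iid $N(0,1/k)$ entries, where $k=\lceil CL^2\varepsilon^{-4}\rceil$ and $C$ is a universal constant. For all fixed nonzero $X,Y$, with probability at least $2/3$,*
$$\big|\Delta(SXT^\top,SYT^\top)-\Delta(X,Y)\big|\le\varepsilon .$$
*Hence $\min\{d^2,\,O(L^4\varepsilon^{-8})\}$ rows suffice.*

For unnormalized contractions, the gain enters the exponent instead.

**Corollary 4.3 (Operator-norm scaling).** *Fix $0<\varepsilon<2$ and a finite $L\ge L_0(\varepsilon)$. For $f\in\mathcal F_L$ and all large $d$,*
$$d^{\,2-C_\varepsilon/L}\le m_{D_f}(d,\varepsilon)\le d^{\,2-c_\varepsilon/L}.$$

Table 1: **Audit rows at fixed accuracy.** The notation $\widetilde\Theta$ hides logarithmic factors.

| Update rule | Inputs and accuracy | Rows |
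|---|---|---|
| Bounded entrywise | Additive error | $O(1)$ |
| Odd polynomial of degree $q$ | Contractions, small additive error | $\Theta(d^{2-2/q})$ |
| Polar filter, large fixed gain $L$ | Contractions, additive error | $d^{\,2-\Theta(1/L)}$ |
| Polar filter, gain $L$ | Frobenius normalization, error in $\Delta$ | $\widetilde\Theta(\min\{d^2,L^4\})$ |
| Exact polar factor | Error in $\Delta$ | $\widetilde\Theta(d^2)$ |

## 5 Related work

**Data selection and optimizers.** Sketched gradient selection is developed by Xia et al. (2024). The sealed-table model and the additive audit come from Anonymous (2027). Fan et al. (2026) study optimizer-aware selection using linear surrogates for sign and Muon updates. Our results concern fidelity to the nonlinear update itself.

**Sketching singular values.** Li, Nguyen and Woodruff (2014) estimate even Schatten $p$-norms with $O(d^{2-4/p})$ rows. Section A.2 is a variant of their cycle estimator; see also Kong and Valiant (2017). Li and Woodruff (2016a) prove the matching lower bound for even $p$, using Gaussian matrices with planted low-rank terms. Their streaming bounds for other singular-value functions are nearly linear in $d$ (Li & Woodruff, 2016b).

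We recall a 2026 announcement by L. F. Yang of near-quadratic bounds for sketching the nuclear norm, which we have not been able to check. We claim no priority for near-quadratic hardness of that norm, or for moment matching as a route to it. Theorem 3.1 gives the order up to constants at each noncritical accuracy, for general statistics of noncommuting tuples.

Two-sided sketches approximate eigenvalues to additive Frobenius error with fourth-power cost (Andoni & Nguyen, 2013; Swartworth & Woodruff, 2023). Theorem 4.2 additionally tracks the relative orientation of two filtered matrices.

**Polynomial methods.** The duality between polynomial approximation and moment-matched priors is standard in functional estimation (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016). We apply it to matrix blocks observed through an arbitrary linear map.

## 6 Discussion and conclusion

The cost of certifying a coreset depends on the optimizer that will use it. On contractions, approximate degree fixes the audit exponent. For normalized polar filters, the gain fixes the audit size up to logarithms, and the optimizer itself is a nearly optimal decoder.

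The lower bounds are worst-case statements about nonadaptive linear tables. They do not cover adaptive passes over the data or nonlinear summaries. The critical accuracies $\varepsilon=e_q(F)$ and the logarithmic gap in Section 4 remain open. Muon's commonly used oscillating quintic does not converge to the polar factor and is outside $\mathcal F_L$. Section 3 applies to it on contractions, but Section 4 does not. We have not optimized constants or run experiments.

## A Complete proofs

We write $|\cdot|$ for the Euclidean norm of a vector, tuple or tensor, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. A standard Gaussian $d\times d$ matrix has operator norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$.

### A.1 Matched blocks are invisible to every small sketch

Call a polynomial in a tuple of $r\times r$ matrices *invariant* if it is unchanged under $\mathbf B\mapsto O_1\mathbf BO_2^\top$ for all orthogonal $O_1,O_2$.

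**Lemma A.1.** *Let $\mathbf B,\mathbf B'$ be random $s$-tuples of $r\times r$ matrices with $|\mathbf B|,|\mathbf B'|\le b$. Suppose that every invariant polynomial of degree less than $2q$ has the same expectation under both laws. Let $\beta,\eta>0$ and $nr\le(1-\beta)d$. Set*
$$\mathbf Z=U\operatorname{diag}(\mathbf B_1,\dots,\mathbf B_n)V^\top+\frac{\eta}{\sqrt d}\mathbf G .$$
*Here the $\mathbf B_i$ are copies of $\mathbf B$, the matrices $U,V$ are Haar $d\times nr$ frames, $\mathbf G$ is a standard Gaussian tuple, and all are independent. Define $\mathbf Z'$ likewise from $\mathbf B'$. For every linear map $P$ on tuples with rank at most $m$,*
$$\mathrm{TV}(P\mathbf Z,P\mathbf Z')\le2n\zeta^q,\qquad \zeta=\frac{11\,q\,b^2r^2}{\eta^2\beta^2}\,\frac{\sqrt m}{d}.$$

*Proof.* We may assume that $\zeta\le1$ and that $P$ is an orthogonal projection.

**A moment bound.** Let $u$ be uniform on the unit sphere of a $D$-dimensional space, let $A$ be linear, and let $k$ be even. For a standard Gaussian $g$, diagonalization and Minkowski's inequality give $\||Ag|\|_k\le\sqrt k\,\|A\|_{\rm HS}$. Also $\mathbb E|Ag|^k=\mathbb E|g|^k\,\mathbb E|Au|^k\ge D^{k/2}\,\mathbb E|Au|^k$. Apply the resulting bound twice. For independent uniform $u,v$ and a vector-valued bilinear map $A$, we obtain
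$$\big\||A(u,v)|\big\|_k\le\frac kD\,\|A\|_{\rm HS}. \tag{2}$$

**One replacement.** Change the laws of the blocks one at a time. At step $i$, condition on all other blocks and on their columns in $U,V$. The remaining frames $U_i=(u_a)$ and $V_i=(v_c)$ are independent and Haar in subspaces of dimension $D\ge\beta d$.

Put $\theta=\sqrt d/\eta$, $\mathbf W=U_i\mathbf BV_i^\top$ and $z=P\mathbf W$. Define $z'$ from $\mathbf B'$. It suffices to bound by $2\zeta^q$ the distance between the laws of $\theta z+g$ and $\theta z'+g$, where $g$ is standard Gaussian on the range of $P$.

**An invariant truncation.** Let $H$ be the Hilbert–Schmidt norm of the linear map $\mathbf B\mapsto P(U_i\mathbf BV_i^\top)$. Then $|z|\le bH$. Let $\iota_l$ insert a matrix into slot $l$ of a tuple, so that
$$H^2=\sum_{l,a,c}|P\iota_l(u_av_c^\top)|^2,\qquad \sum_l\|P\iota_l\|_{\rm HS}^2\le m .$$
By (2) and Minkowski's inequality, $\|H\|_{2q}\le2qr\sqrt m/D$. Set
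$$\Gamma=e\theta^2b^2r/D,\qquad \mathcal G=\{\Gamma H\le1/2\}.$$
Since $4e<11$, we have $2\Gamma\|H\|_{2q}\le\zeta$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le\zeta^{2q}$.

The event $\mathcal G$ does not involve $\mathbf B$. It is unchanged when $U_i$ and $V_i$ are multiplied on the right by orthogonal matrices. Therefore each entry of $\mathbb E[1_{\mathcal G}z^{\otimes k}\mid\mathbf B]$ is an invariant polynomial of degree $k$. Define
$$M_k=\mathbb E[1_{\mathcal G}z^{\otimes k}],\qquad M_k'=\mathbb E[1_{\mathcal G}z'^{\otimes k}].$$
These tensors agree for $k<2q$. Both vanish for odd $k$, by the symmetry $U_i\mapsto-U_i$.

**The second moment.** On $\mathcal G$, the law of $\theta z+g$ has Gaussian-relative density
$$h(x)=\mathbb E\big[1_{\mathcal G}\exp(\theta\langle z,x\rangle-\theta^2|z|^2/2)\big].$$
Define $h'$ likewise. Gaussian integration and expansion of the exponential give
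$$\mathbb E\,(h(g)-h'(g))^2=\sum_{k\ge2q,\ k\text{ even}}\frac{\theta^{2k}}{k!}\,|M_k-M_k'|^2 .$$

Let tildes denote an independent copy, and view $z$ as a tuple $(z_l)$ of matrices. Then
$$\langle z,\widetilde z\rangle=\langle z,\widetilde{\mathbf W}\rangle,\qquad \langle z,\widetilde{\mathbf W}\rangle^2\le b^2\sum_{l,a,c}(\widetilde u_a^\top z_l\widetilde v_c)^2 .$$
Given $z$, inequality (2) bounds the $L^k$ norm of this inner product by $brk|z|/D$. For even $k$, it follows that
$$|M_k|^2\le\mathbb E\big[1_{\mathcal G}\langle z,\widetilde z\rangle^k\big]\le(b^2rk/D)^k\,\mathbb E[1_{\mathcal G}H^k].$$
Using $k^k\le e^kk!$, we get $\theta^{2k}|M_k|^2/k!\le\mathbb E[1_{\mathcal G}(\Gamma H)^k]$. The same bound holds for $M_k'$. Summing the geometric series yields
$$\mathbb E\,(h(g)-h'(g))^2\le\tfrac{16}3\,\mathbb E(\Gamma H)^{2q}\le\tfrac{16}3(\zeta/2)^{2q}.$$
One replacement therefore costs at most $\frac2{\sqrt3}(\zeta/2)^q+\zeta^{2q}\le2\zeta^q$. Sum over the $n$ replacements. □

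The bound holds for each fixed $P$. It therefore also holds for the joint law of an independent random sketch and its output.

### A.2 Proof of Theorem 3.1(a)

Choose $p\in\mathcal P_q$ with uniform normalized error less than $\varepsilon$. It suffices to estimate each of its finitely many word traces, divided by $d$, with arbitrarily small variance.

Draw independent $k\times d$ matrices $S_1,\dots,S_{2q}$ with iid $N(0,1/k)$ entries. Set $QX=(S_iXS_j^\top)_{i,j}$, which has $4q^2k^2$ rows. For a word $A_1\cdots A_{2l}$, whose factors are input matrices or their transposes, the decoder can compute
$$\operatorname{tr}\big[(S_1A_1S_2^\top)(S_2A_2S_3^\top)\cdots(S_{2l}A_{2l}S_1^\top)\big].$$

Write $S_i^\top S_i=I+\Xi_i$. The $\Xi_i$ are independent and centered, with covariance operator at most $(2/k)\,\mathrm{Id}$. Expand the trace over subsets of the $\Xi_i$. The empty subset gives the desired word trace, and terms from different subsets are orthogonal in $L^2$.

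A subset of size $j\ge1$ contributes $\operatorname{tr}(\Xi_{i_1}N_1\cdots\Xi_{i_j}N_j)$, where the $N_a$ are contractions. This is a multilinear form whose coefficient tensor has squared norm $\prod_a\|N_a\|_F^2\le d^j$. Its second moment is at most $(2d/k)^j$. The estimator is thus unbiased, with variance at most $(1+2d/k)^{2q}$.

For $k=\lceil Kd^{1-1/q}\rceil$, the variance after division by $d$ is at most $(d^{-1/q}+2/K)^{2q}$. Take $K$ and $d$ large and apply Chebyshev's inequality. For the remaining bounded values of $d$, measure every entry. □

### A.3 Proof of Theorem 3.1(b)

Let $\mathbf t(\mathbf X)$ be the vector of word traces of lengths $2,4,\dots,2q-2$. It is additive over direct sums.

**Step 1: matched mixtures.** Let $\mathcal K$ be the convex hull of the points $(\mathbf t(\mathbf X),F(\mathbf X))/r$, over all sizes and all tuples of contractions. This set is bounded. Define
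$$\psi(y)=\sup\{w:(y,w)\in\mathcal K-\mathcal K\}.$$
The function $\psi$ is finite and concave on a symmetric convex set, so it has a supergradient $\lambda$ at zero. Hence $(F-\langle\lambda,\mathbf t\rangle)/r$ has oscillation at most $\psi(0)$. This gives $\psi(0)\ge2e_{q-1}(F)>2\varepsilon$.

There are therefore two finite mixtures of tuples with equal mean values of $\mathbf t/r$, whose mean values of $F/r$ differ by more than $2\varepsilon$.

**Step 2: exactly matched blocks.** Let $\mathcal V$ be the linear span of all vectors $\mathbf t(\mathbf X)$. Since $\mathbf t(\mathbf X)=\int_0^1D\mathbf t(u\mathbf X)[\mathbf X]\,du$, the ranges of the derivatives at strict contractions span $\mathcal V$. By additivity, some finite direct sum $\mathbf A$ of strict contractions has a derivative mapping onto $\mathcal V$. By the submersion theorem, tuples of contractions near $\mathbf A$ realize $\mathbf t(\mathbf A)+y$ for every sufficiently small $y\in\mathcal V$.

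For large $N$, replace each mixture component of weight $w_i$ and size $r_i$ by $\lfloor Nw_i/r_i\rfloor$ copies. The two resulting direct sums have sizes $N-O(1)$, and their trace vectors differ by an $O(1)$ element of $\mathcal V$.

Append $K$ copies of $\mathbf A$ to one sum and $K$ copies of a perturbation of $\mathbf A$ to the other. For $K$ large and independent of $N$, the perturbation can cancel the trace difference exactly. Pad with zeros to equalize the sizes. For large $N$ we obtain deterministic tuples $\mathbf B,\mathbf B'$ of contractions, of a common size $r$, with
$$\mathbf t(\mathbf B)=\mathbf t(\mathbf B'),\qquad F(\mathbf B)-F(\mathbf B')>2\varepsilon r .$$

**Step 3: invariants.** The first fundamental theorem for the orthogonal group says that invariant tensors are spanned by pairings of indices (Weyl, 1939). Apply it separately to row and column indices. The union of two pairings is a union of alternating cycles, so every homogeneous invariant polynomial is a combination of products of word traces of the same total degree. Consequently all invariants of degree less than $2q$ agree on $\mathbf B$ and $\mathbf B'$.

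**Step 4: hard inputs.** Apply Lemma A.1 to $(1-3\eta)\mathbf B$ and $(1-3\eta)\mathbf B'$, with $n=\lfloor(1-\beta)d/r\rfloor$. With probability $1-o(1)$, the resulting tuples are contractions. They are also within $6\eta$ in operator norm of the corresponding unscaled, noiseless tuples.

By the three properties of $F$, the two values of $F/d$ then differ by at least
$$(1-\beta)\,\frac{F(\mathbf B)-F(\mathbf B')}r-2\omega(6\eta)-o(1).$$
More precisely, they lie in two deterministic intervals separated by this amount. Fix $\beta,\eta$ small enough that the separation exceeds $2\varepsilon$ for large $d$.

An $\varepsilon$-accurate audit now distinguishes the two laws with advantage at least $1/3-o(1)$. It makes at most $sm$ measurements of the tuple, so Lemma A.1 bounds its advantage by $2d(C\sqrt m/d)^q$. Hence $m\ge cd^{2-2/q}$. □

### A.4 Proofs of Corollaries 3.2 and 3.3

For an odd polynomial $p$ of degree at most $q$, the statistic $D_p$ lies in $\mathcal P_q$. If $\|f-p\|_\infty\le t\le1$, then
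$$|D_f-D_p|\le(8\|f\|_\infty+4)\,t\,r. \tag{3}$$
Weierstrass approximation now proves the continuity property for $D_f$ and shows that $e_q(D_f)\to0$. Invariance and additivity are immediate.

Suppose that $e_q(D_f)=0$. On $1\times1$ inputs, $(f(x)-f(y))^2$ is then a polynomial of degree at most $2q$. Setting $y=0$ shows that $f(x)^2$ is such a polynomial, and hence so is $f(x)f(y)$. Thus $f$ is an odd polynomial of degree at most $q$. The converse follows from (3). All parts of Corollary 3.2 now follow from Theorem 3.1.

For the nuclear norm, $e_q$ is the error of best approximation to $|x|$ on $[-1,1]$ by polynomials of degree $2q$. In particular $e_0=1/2$. Bernstein's theorem states that $2q\,e_q\to b_*$ (see Varga & Carpenter, 1985). The first $q$ with $e_q<\varepsilon$ is therefore $(1+o(1))\,b_*/(2\varepsilon)$. This proves Corollary 3.3. □

### A.5 Faithful and reversed pairs

**Lemma A.2 (Moment matching).** *Let $q\ge2$, $0<\gamma<1$ and $\kappa=3q/\gamma$. There are probability measures $\mu_0,\mu_1$ on $[0,\kappa]$ whose even moments agree through order $2q-2$, with*
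$$\int|x-1|\,d\mu_0\le\gamma,\qquad\int x\,d\mu_1\le\gamma .$$

*Proof.* Let $p$ be an even polynomial of degree at most $2q-2$, and put $u(x)=(p(x)-p(0))/x$. This polynomial is odd. Write $\|u\|$ for its supremum on $[-\kappa,\kappa]$. Bernstein's inequality (DeVore & Lorentz, 1993) gives
$$|u'(x)|\le\frac{2q\,\|u\|}{\sqrt{\kappa^2-x^2}}\le\gamma\|u\|\qquad(|x|\le1).$$
Thus $|u|\le\gamma\|u\|$ on $[0,1]$, and $\|u\|$ is attained on $[1,\kappa]$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[1,\kappa]$, of total variation at most $\gamma$, with $u(1)=\int u\,d\nu$ for all such $u$. Write $d\nu/x=d\lambda_+-d\lambda_-$ for the Jordan decomposition, with masses $\ell_\pm$. The measures
$$\delta_1+\lambda_-+\ell_+\delta_0\qquad\text{and}\qquad(1+\ell_-)\delta_0+\lambda_+$$
give equal integrals to every such $p$, and have the same mass, which is at least one. Normalize them to obtain $\mu_0$ and $\mu_1$. Both bounds follow from $\int x\,d(\lambda_++\lambda_-)\le\gamma$. □

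**Lemma A.3 (Stability).** *Let $Z$ be $r\times r$, let $O$ be orthogonal, and let $a>0$. Suppose that $\|Z-aO\|_*\le\alpha ar$. Suppose also that $0\le g\le1$ and $x(1-g(x))\le\alpha a$ at the singular values of $Z$. Then*
$$\langle O,g(Z)\rangle\ge(1-3\alpha)r,\qquad\|g(Z)-O\|_F^2\le6\alpha r .$$

*Proof.* We have $\langle Z,g(Z)\rangle\ge\|Z\|_*-\alpha ar\ge(1-2\alpha)ar$. Since $g(Z)$ is a contraction, replacing $Z$ by $aO$ in this inner product loses at most $\alpha ar$. Expanding the square gives the second claim. □

**Proposition A.4 (Hard pairs).** *Fix $0<\alpha\le1/100$. There are $c,C>0$, depending only on $\alpha$, such that for $q\ge2$ and $r\ge Cq^2$ there are two laws on pairs of $r\times r$ matrices with $X-Y=\alpha I$ and the following properties.*

*(a) Their sketches are within total variation $0.1$ whenever $m\le cq^{-6}r^{2-2/q}$.*

*(b) Under each law, with probability at least $0.9$, we have $\|X\|_{\rm op},\|Y\|_{\rm op}\le Cq$ and $\|X\|_F\ge\sqrt r/3$. On the same event, the following holds for all filters $g,g'$ with values in $[0,1]$ that satisfy $x(1-g(x))\le\alpha^2/2$ and $x(1-g'(x))\le\alpha^2/2$ at the singular values of $X$ and $Y$, respectively.*

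- *Under the first law, $g(X)$ and $g'(Y)$ are within Frobenius distance $\sqrt{6\alpha r}$ of one orthogonal matrix.*
- *Under the second, they are within that distance of $I$ and $-I$, and $\langle X,g'(Y)\rangle\le-(1-5\alpha)\|X\|_*$.*

*Proof.* Put $\tau=\alpha/2$, $\beta=\eta=\gamma=\alpha\tau/25$ and $n=\lfloor(1-\beta)r\rfloor$. Draw $\sigma_1,\dots,\sigma_n$ independently from $\mu_0$ or from $\mu_1$ in Lemma A.2. With $U,V,G$ as in Lemma A.1, in dimension $r$, set
$$Z=U\operatorname{diag}(\sigma_i)V^\top+\frac\eta{\sqrt r}G,\qquad X=Z+\tau I,\qquad Y=Z-\tau I .$$
The sketches of $X$ and $Y$ are known translates of the sketch of $Z$. Lemma A.1 with scalar blocks and $b=\kappa$ bounds their total variation by $2r(C_\alpha q^3\sqrt m/r)^q$. This proves (a).

For $r\ge Cq^2$, the following three events hold together with probability at least $0.9$.

- The noise has operator norm at most $3\eta$.
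- By Markov's inequality, $\sum|\sigma_i-1|\le20\gamma r$ under $\mu_0$, or $\sum\sigma_i\le20\gamma r$ under $\mu_1$.
- By Chebyshev's inequality, $\sum\sigma_i^2\ge r/4$. Here we use that both laws have the same second moment, which is at least $(1-\gamma)^2$, and that $\sigma_i\le\kappa$.

The operator and Frobenius norm bounds follow.

Under $\mu_0$, complete $UV^\top$ to an orthogonal matrix $O$. Since $r-n\le2\beta r$, we have $\|Z-O\|_*\le25\gamma r=\alpha\tau r$. Both $X$ and $Y$ are then within nuclear distance $\alpha r$ of $O$. Apply Lemma A.3 with $a=1$.

Under $\mu_1$, we have $\|Z\|_*\le23\gamma r\le\alpha\tau r$. Apply Lemma A.3 with $a=\tau$ and $O=\pm I$. Finally,
$$\langle X,g'(Y)\rangle\le\tau\operatorname{tr}g'(Y)+\|Z\|_*\le-(1-4\alpha)\tau r,\qquad\|X\|_*\le(1+\alpha)\tau r .$$
These imply the last assertion. □

An audit that is correct with probability $2/3$ on the good events accepts with probability at least $0.6$ under the first law and at most $0.4$ under the second. By (a), it needs more than $cq^{-6}r^{2-2/q}$ rows.

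**Proof of Theorem 4.1.** Take $\alpha=\varepsilon^2/25$, $q=\lceil\log R\rceil$ and $r=\lfloor c'R/q^2\rfloor$, with $c'$ small depending on $\varepsilon$. Embed the hard pairs in an $r\times r$ corner of a zero matrix. For $g(x)=f(x/\|X\|_F)$, condition (1) gives
$$x(1-g(x))\le\frac{\|X\|_F}L\le\frac{Cq\sqrt r}L\le\frac{\alpha^2}2 .$$
For $L=\infty$ the left side is zero. The same bound holds for $Y$.

Since $\sqrt{6\alpha}\le\varepsilon/2$, Proposition A.4(b) gives $\Delta\le\varepsilon$ under the first law and $\Delta\ge1-\varepsilon$ under the second. Also $\|X-Y\|_F\le3\alpha\|X\|_F$ and $5\alpha\le\varepsilon$, so all three promises hold. Since $r^{-2/q}\ge e^{-2}$, the required number of rows is at least $c_\varepsilon R^2/\log^{10}R$. □

**Proof of Corollary 4.3.** Choose $\alpha\le1/100$ with $4(1-\sqrt{6\alpha})^2-24\alpha>2\varepsilon$. Apply Proposition A.4 with $r=d$ and $q=\lfloor\alpha^2L/(2C)\rfloor$, which is at least $2$ for large $L$. Divide both matrices by $Cq$.

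On the good events the inputs are contractions, and (1) gives the filter condition. The values of $D_f/d$ under the two laws then differ by more than $2\varepsilon$. This proves the lower bound.

For the upper bound, Jackson's theorem gives an odd polynomial of degree at most $q$ within $O(L/q)$ of $f$ (DeVore & Lorentz, 1993). Apply (3) and Theorem 3.1(a) with $q=O(L/\varepsilon)$. For large $d$, the multiplicative constants can be absorbed into the exponents. □

### A.6 Proof of Theorem 4.2

Put $\phi(x)=f(\min\{x/L,1\})$ for $x\ge0$. This function is $1$-Lipschitz, and (1) gives
$$\tfrac12\min\{x,1\}\le\phi(x)\le\min\{x,1\},\qquad0\le x-\phi(x)\le x^2. \tag{4}$$
For matrices of the same shape,
$$\|\phi(A)-\phi(B)\|_F\le\|A-B\|_F. \tag{5}$$
To see (5), pass to the symmetric dilations of $A$ and $B$, with eigenpairs $(a_i,x_i)$ and $(b_j,y_j)$. Twice the squared left side is $\sum_{i,j}(\phi(a_i)-\phi(b_j))^2\langle x_i,y_j\rangle^2$. The same formula without $\phi$ gives twice the squared right side.

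**Lemma A.5 (Sketching nearly commutes with the filter).** *Let $\|M\|_F\le\Lambda$, and let $S$ have $k\ge\Lambda^2$ rows with iid $N(0,1/k)$ entries. Then, for a universal constant $C$,*
$$\mathbb E\|\phi(SM)-S\phi(M)\|_F^2\le C\,\frac\Lambda{\sqrt k}\,\|\phi(M)\|_F^2 .$$

*Proof.* By rotational invariance, take $M$ diagonal with entries $\sigma_i\ge0$. Put
$$\theta^2=\Lambda/\sqrt k\le1,\qquad\nu=\sum_i\min\{\sigma_i^2,1\}\le4\|\phi(M)\|_F^2 .$$
Split $M=\Sigma_1\oplus\Sigma_2$, where $\Sigma_1$ contains the $h$ entries exceeding $\theta$. Then
$$h\le\Lambda^2/\theta^2\le k,\qquad h\Lambda^2/k\le\nu\theta^2,\qquad\|\Sigma_2\|_F^2\le\nu .$$

Split $S=[S_1,S_2]$ accordingly. Let $O$ be the polar factor of $S_1$. Set
$$\Pi=OO^\top,\qquad B=(I-\Pi)S_2\Sigma_2,\qquad M'=[O\Sigma_1,\ B].$$
The two blocks of $M'$ have orthogonal row spaces and orthogonal column spaces. Thus $\phi(M')=[O\phi(\Sigma_1),\ \phi(B)]$.

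Using $|\sqrt x-1|\le|x-1|$, independence of $S_1$ and $S_2$, and (4), we obtain
$$\begin{aligned}
\mathbb E\|(S_1-O)\Sigma_1\|_F^2&\le\mathbb E\|(S_1^\top S_1-I)\Sigma_1\|_F^2=\tfrac{h+1}k\|\Sigma_1\|_F^2\le2\nu\theta^2,\\
\mathbb E\|\Pi S_2\Sigma_2\|_F^2&=\tfrac hk\|\Sigma_2\|_F^2\le\nu\theta^2,\\
\mathbb E\|\phi(B)-B\|_F^2&\le\mathbb E\operatorname{tr}\big[(\Sigma_2S_2^\top S_2\Sigma_2)^2\big]=(1+\tfrac1k)\operatorname{tr}\Sigma_2^4+\tfrac1k\|\Sigma_2\|_F^4\le3\nu\theta^2,\\
\mathbb E\|S_2(\Sigma_2-\phi(\Sigma_2))\|_F^2&\le\operatorname{tr}\Sigma_2^4\le\nu\theta^2 .
\end{aligned}$$
The first bound also holds with $\phi(\Sigma_1)$ in place of $\Sigma_1$.

By (5), the first two bounds control $\phi(SM)-\phi(M')$. The four bounds together control $\phi(M')-S\phi(M)$. The triangle inequality completes the proof. □

To prove the theorem, put $M=LX/\|X\|_F$, so that $\Phi(X)=\phi(M)$. By (4), $\|\Phi(X)\|_F\ge1/2$. Write $\xi=(L^2/k)^{1/4}$.

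For a fixed nonzero matrix $B$, the ratio $\|SB\|_F^2/\|B\|_F^2$ has mean one and variance at most $2/k$. The same holds for multiplication by $T^\top$. Apply Lemma A.5 to $M$ with $\Lambda=L$. Then condition on $S$, on the event $\|SM\|_F\le2L$, and apply it to $(SM)^\top$ with $\Lambda=2L$. Markov's inequality gives, with probability at least $0.95$,
$$\|\phi(SMT^\top)-S\phi(M)T^\top\|_F\le C\xi\,\|\Phi(X)\|_F,\qquad\big|\|SMT^\top\|_F-L\big|\le C\xi^2 .$$

Rescaling $SMT^\top$ to Frobenius norm $L$ moves it by at most $C\xi^2$. By (5) and $\|\Phi(X)\|_F\ge1/2$,
$$\|\Phi(SXT^\top)-S\Phi(X)T^\top\|_F\le C'\xi\,\|\Phi(X)\|_F .$$
The same holds for $Y$.

With probability at least $0.9$, the two-sided sketch also preserves the norms of $\Phi(X)$, $\Phi(Y)$ and their difference within a factor $1\pm O(k^{-1/2})$. On the intersection of these events, which has probability at least $0.8$, the numerator and denominator of $\Delta$ each change by at most $O(\xi)$ times the denominator. Taking $k=\lceil CL^2\varepsilon^{-4}\rceil$ with $C$ large proves the theorem. □
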